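# Active Learning of Many Linear Models from Non-Gaussian Contexts: The Exact Minimax Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $n$ i.i.d. contexts in $\mathbb R^d$ and assigns each one, on arrival, to one of $m$ linear models with unknown noise variances $\sigma_i^2$. It wants the largest prediction error to be small. Existing guarantees assume Gaussian contexts and identify the loss only when $n\gg md$. We assume only that the contexts have leverage at most $K$, and we take $n$ proportional to $mK$. For $m$ between polylogarithmic and subexponential in $d$, and a large signal-to-noise ratio, we prove that the minimax loss is
$$(1+o(1))\,\frac{d\sum_i\sigma_i^2}{n-mK},$$
both in expectation and with high probability. An online algorithm attains this value, and knowing the variances and the whole stream in advance does not improve it. Every rule that ignores the current context, including Trace-UCB, can be worse by an unbounded factor. The main tool is an online, one-sided partition theorem of Kadison–Singer type with the optimal constant. It splits the stream so that the smallest eigenvalue of every part reaches the Marchenko–Pastur edge.

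## 1. Introduction

We consider a learner that fits many linear models from a single stream of contexts. Each context can be used for one model only, so the models compete for data. They compete in two ways: **1)** noisier models need more observations, and **2)** every model needs contexts that cover all directions of $\mathbb R^d$. When the budget is a small multiple of the number of parameters, the second need can be the harder one to meet.

Suppose that a platform tests many variants of a service, and that its users fall into $d$ equally common types. If users are assigned without regard to type, each variant needs about $d\log d$ users before it has met every type. Most of these users repeat a type that the variant has already seen, although another variant may still lack it. For disjoint types the remedy is obvious. For a general distribution on $\mathbb R^d$ it is not clear that a remedy exists, since the stream must be split irrevocably into $m$ good regression designs with almost nothing wasted.

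Riquelme, Ghavamzadeh and Lazaric (2017) introduced this problem as a contextual version of active mean estimation (Antos et al., 2008; Carpentier et al., 2011). For Gaussian contexts and noise, they showed that the best static allocation has loss $d\sum_i\sigma_i^2/(n-m(d+1))$, and that their algorithm Trace-UCB approaches it as $n\to\infty$. Their experiments single out budgets close to $md$ and non-Gaussian data, and their bounds do not determine the loss in either case. Later work treats the context-free problem (Aznag et al., 2025) or one model whose covariates the learner chooses (Fontaine et al., 2021).

For static allocations the Gaussian formula is optimistic. Mourtada (2022) showed that the Gaussian is nearly the most favorable distribution for i.i.d. designs. Good designs for other distributions come from volume sampling (Dereziński et al., 2022) and from barrier sampling (Batson et al., 2012; Lee and Sun, 2018; Chen and Price, 2019; Dolbeault and Chkifa, 2023). These methods build one design and discard many candidates. For example, one volume sample of size $d$ requires order $d\log d$ candidates in the worst case (Barthelmé et al., 2022). Splitting vectors into many good designs without a logarithmic loss is the subject of the Kadison–Singer theorem (Marcus et al., 2015). Its recent algorithmic proofs (Ezeunala and Jiang, 2026; Kathuria, 2026; Jadbabaie et al., 2026) give two-sided bounds, but they need all the vectors in advance and lose constant factors.

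**Contributions.** We give an online algorithm that attains the Gaussian formula, with $K$ in place of $d+1$, for every context distribution of leverage at most $K$. The guarantee holds in expectation (Theorem 5) and, for sub-Gaussian noise, for all models at once with high probability (Theorem 7). The latter rests on an online partition theorem for smallest eigenvalues (Theorem 6), which also covers misspecified models. We prove that the leading constants of all three theorems are optimal, even for offline algorithms (Theorem 9). Thus, once the learner looks at the context, the Gaussian value changes from nearly the best case to the worst case among distributions with $K\approx d$.

## 2. Preliminaries

**The problem.** In round $t\le n$ the learner sees a context $X_t$ drawn independently from $P$. It selects an instance $I_t\in[m]$ and observes
$$Y_t=X_t^\top\beta_{I_t}+\xi_t .$$
Unless stated otherwise, the noise of instance $i$ is i.i.d. $\mathcal N(0,\sigma_i^2)$ and independent of the contexts, with $\sigma_i>0$ unknown. Let $\bar\sigma^2=\frac1m\sum_i\sigma_i^2$ and $\Sigma=\mathbb E XX^\top\succ0$. We use the two losses of Riquelme et al. (2017),
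$$L_n=\max_i\mathbb E\|\hat\beta_i-\beta_i\|_\Sigma^2,\qquad \widetilde L_n=\max_i\|\hat\beta_i-\beta_i\|_\Sigma^2 .$$
We write $Z$ for an upper bound on $\max_i\|\beta_i\|_\Sigma$. The algorithms do not need it.

**Assumption 1.** *The learner knows $\Sigma$ and a number $K$ such that $X^\top\Sigma^{-1}X\le K$ almost surely.*

Necessarily $K\ge d$. No density, small-ball condition or independence of coordinates is assumed. Remark 1 treats unbounded contexts.

We whiten throughout, so that $\Sigma=I$ and $\|X\|^2\le K$. Matrix norms are operator norms unless marked otherwise. An instance *accepts* a context if it receives the context and uses it, and $S_i$ is the sum of $xx^\top$ over the contexts that instance $i$ accepts. A context that no instance accepts is assigned arbitrarily and ignored, but it counts against the budget. For $\delta\in(0,1)$ we set
$$\ell=2\log(3md/\delta)>2 .$$

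**Context-blind allocation.** Call a selection *blind* if it is made before $X_t$ is seen. Static allocations and Trace-UCB make only blind selections.

**Proposition 1.** *For every $K\ge d$ there is a distribution satisfying Assumption 1 on which every algorithm with only blind selections has*
$$\sup_{\|\beta_i\|\le Z}L_n\ \ge\ Z^2\Big(e^{-n/(mK)}-\frac1d\Big).$$

*Proof.* See Appendix A. ∎

For $n=O(mK)$ and large $d$, such an algorithm misses a constant fraction of the signal, however small the noise. Our benchmark, defined for $n>mK$, is instead
$$L_n^\circ=\frac{m\bar\sigma^2d}{n-mK}. \tag{1}$$

## 3. The Route-OLS Algorithm

Algorithm 1 first gives every instance a basis of $\mathbb R^d$. It then divides the remaining budget according to estimated variances. The cutoff $n_0$ is defined in Proposition 3.

> **Algorithm 1: Route-OLS**
>
> 1. Set $\Pi_i=I$ for all $i$.
> 2. While some $\Pi_i\ne0$, observe $X_t$ and let instance $i$ accept it with probability $X_t^\top\Pi_iX_t\big/\big(K\|\sum_j\Pi_j\|\big)$. Update $\Pi_i$ to the projector onto the orthogonal complement of the contexts accepted by $i$. If this loop has not ended after $n_0$ rounds, return $\hat\beta_i=0$ for all $i$.
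> 3. Set $N=n-n_0$ and $\nu=\lfloor\sqrt{N/m}\rfloor$. Select each instance $\nu$ times, blindly. Let $\hat\sigma_i^2$ be its residual sum of squares divided by $\nu$.
> 4. Select instance $i$ a further $\lfloor(N-m\nu)\hat\sigma_i^2/\sum_j\hat\sigma_j^2\rfloor$ times, blindly.
> 5. Return the ordinary least-squares (OLS) estimates.

**Intuition.** An instance that lacks only a few directions rejects almost every context. Independent instances lack different directions, so their total demand is nearly isotropic, and so is the supply. We therefore need a way to serve all instances from one stream while keeping them independent.

A *request process* for instance $i$ runs in a virtual time $\tau$. It has private initial data, independent across instances and of the incoming stream. From these data and its own past acceptances, it computes a bounded scalar $a_i(\tau)\ge0$ and a bounded matrix $M_i(\tau)\succeq0$. When *run alone*, it accepts contexts as a marked point process with intensity
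$$\big(a_i(\tau)+x^\top M_i(\tau)x\big)\,P(dx)\,d\tau .$$
The *router* serves all instances with one clock, which rings at rate
$$\rho(\tau)=\sum_ia_i(\tau)+K\Big\|\sum_iM_i(\tau)\Big\| .$$
At each ring it reads the next context $X$ and gives it to instance $i$ with probability $(a_i+X^\top M_iX)/\rho$. These probabilities sum to at most one.

**Lemma 2.** *Under the router, the $m$ acceptance processes are independent, and each has the law it has when run alone. The number $Q$ of contexts read satisfies, for every $u>0$,*
$$\mathbb P\Big(Q>u+\sqrt{2u\ell}+\ell\ \text{ and }\int\rho\,d\tau\le u\Big)\le e^{-\ell}.$$

*Proof.* See Appendix B.2. ∎

Step 2 is the router with $a_i=0$ and $M_i=\Pi_i$. For a single instance it is the sequential sampler of Hough et al. (2006). It produces a *volume sample*: $d$ contexts with density $\det(x_1,\dots,x_d)^2/d!$ with respect to $P^{\otimes d}$.

**Proposition 3.** *Let $u_0=K(m+6\sqrt{m\ell}+3\ell\log\ell+7\ell)$ and*
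$$n_0=\big\lceil u_0+\sqrt{2u_0\ell}+\ell\big\rceil=mK+O\big(K\sqrt{m\ell}+K\ell\log\ell\big).$$
*Run without its cutoff, Step 2 produces $m$ independent volume samples. It ends within $n_0$ rounds with probability at least $1-\delta$.*

*Proof.* See Appendix B.3. ∎

The coupon collector's logarithm is thus paid once for all instances together. The next statement is essentially due to Dereziński et al. (2022). Appendix B.4 proves it in the form we need.

**Proposition 4.** *Let $S$ be the Gram matrix of a volume sample and $j\ge0$ further independent draws from $P$. For every $H\succeq0$,*
$$\mathbb E\,\frac{\det(S+H)}{\det S}\le\det\Big(I+\frac H{j+1}\Big).$$
*In particular, $\mathbb E S^{-1}\preceq I/(j+1)$.*

**Performance Analysis.** After Step 2, the contextual problem reduces to the context-free one.

**Theorem 5.** *Replace Steps 3 and 4 by any rule that makes at most $N=n-n_0$ blind selections, using only the residual sums of squares observed so far. If it selects instance $i$ a total of $J_i$ times, then*
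$$L_n\le d\,\max_i\mathbb E\Big[\frac{\sigma_i^2}{J_i+1}\Big]+\delta Z^2. \tag{2}$$
*The law of $(J_i)$ does not depend on $P$, $d$ or the $\beta_i$. For Algorithm 1 with $N\ge16m$,*
$$L_n\le\frac{m\bar\sigma^2d}{N-3\sqrt{mN}}+\delta Z^2. \tag{3}$$

The proof is in Appendix C. The maximum in (2) is the loss of the same rule for estimating $m$ Gaussian means from $N+m$ samples, so guarantees for that problem transfer directly. Bound (3) does not depend on the smallest variance.

A volume sample can have very small eigenvalues. To control every instance simultaneously we need a second request process.

**Theorem 6 (online partition).** *Let $\lambda_1,\dots,\lambda_m>0$ and $0<\eta\le1/2$. If*
$$n\ \ge\ (1+\eta)^6\sum_{i=1}^m\big(\sqrt{\lambda_i}+\sqrt K\big)^2+\frac{11K\ell^3}{\eta^4},$$
*then an online assignment that does not use the responses achieves $S_i\succeq\lambda_i\Sigma$ for all $i$, with probability at least $1-\delta$.*

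The contexts are not reweighted. If $n\ge mK$ and $n\gg K\ell^3$, equal targets give every part a smallest eigenvalue of at least
$$\big(\sqrt{n/m}-\sqrt K\big)^2-o(n/m).$$
For $K=d$ this is the lower edge of the spectrum of a Gaussian design with $n/m$ rows.

**Sketch of the proof of Theorem 6.** The proof, in Appendix D, has three parts. **1)** Each instance moves a lower barrier upward at constant speed. If $B$ is the resolvent at the barrier, it requests $x$ at rate $(1+\eta)(1+x^\top Bx+\theta x^\top B^2x)$. This rate makes $\operatorname{Tr}e^{\theta B}$ a supermartingale, so the barrier stays below the spectrum with high probability. **2)** The slack $\eta$ gives $B$ the matrix drift $-\eta B^2$ or less. This bounds the expected demand in every direction, although the term $B^2$ is bounded only on average over time. **3)** Random starting times turn the time average into a bound at each time. Matrix concentration across the independent instances then bounds the total demand.

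The moving barrier comes from Batson et al. (2012), an exponential of the resolvent appears in Lee and Sun (2017), and random delays come from packet routing (Leighton et al., 1994).

**Theorem 7.** *Let the noise of instance $i$ be i.i.d. and independent of the contexts, with mean zero, unknown variance $\sigma_i^2$ and sub-Gaussian norm at most $\kappa\sigma_i$. Put*
$$\varepsilon=\max\big\{(\ell/d)^{1/6},\ (K\ell^3/n)^{1/2}\big\}.$$
*There are an online algorithm and a constant $C=C(\kappa)$ such that, if $n-mK>C\varepsilon n$, then with probability at least $1-4\delta$,*
$$\widetilde L_n\le\frac{m\bar\sigma^2d}{n-mK-C\varepsilon n}.$$

**Sketch of the proof of Theorem 7.** Proposition 4 gives an exponential tail for $\log\det(I+zS_i^{-1})$. This quantity is close to $z\operatorname{Tr}S_i^{-1}$ unless $S_i$ has small eigenvalues. We remove these by running the process of Theorem 6 from the design already collected, which costs only $O(\varepsilon n)$ contexts. Each estimation error then concentrates around its mean. The details are in Appendix E.

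**Remark 1 (unbounded contexts).** Let $A$ be a set for which $\Sigma_A=\mathbb E[XX^\top\mathbf 1_A(X)]$ is known, $\Sigma_A\succeq(1-\gamma)\Sigma$, and $x^\top\Sigma_A^{-1}x\le K$ on $A$. Route according to $X\mathbf 1_A(X)$ and regress on the true contexts. The true Gram matrices dominate the truncated ones, so Theorems 5 and 7 hold with an extra factor $1/(1-\gamma)$. Gaussian contexts are covered with $K=(1+o(1))d$ and $\gamma=o(1)$.

**Misspecified Setting.** Theorem 6 also yields a guarantee without linearity. Let the response $Y^{(i)}$ of instance $i$ have an arbitrary conditional law given $X$, with a finite second moment. Let $\beta_i$ be its best linear predictor, and put $\sigma_i^2=\mathbb E(Y^{(i)}-X^\top\beta_i)^2$.

**Corollary 8.** *For any positive integers $j_i$ with $\sum_ij_i\le n-32mK-176K\ell^3$, an online algorithm achieves*
$$L_n\le8K\max_i\frac{\sigma_i^2}{j_i}+\delta Z^2 .$$

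The proof is in Appendix F. Here the shares $j_i$ are prescribed rather than learned.

## 4. Optimality

Let $P_K$ be uniform on the sphere of radius $\sqrt K$ with probability $d/K$, and equal to zero otherwise. It satisfies Assumption 1 with $\Sigma=I$. Define the signal-to-noise ratio $\zeta=KZ^2/(d\bar\sigma^2)$.

**Theorem 9.** *Consider a sequence of problems with $P=P_K$, $d\to\infty$, $\log m=o(d)$, $n/(mK)\to\alpha\in(1,\infty)$ and $\zeta\to\infty$. The following hold even for algorithms that know the variances and all $n$ contexts in advance.*

1. *$\sup_{\|\beta_i\|\le Z}L_n\ge(1-o(1))L_n^\circ$.*
2. *For every fixed $c<1$, $\ \sup_{\|\beta_i\|\le Z}\mathbb P(\widetilde L_n\ge cL_n^\circ)\to1$.*
3. *With probability tending to one, every partition of the contexts into $m$ parts has a part with smallest eigenvalue at most $(1+o(1))(\sqrt{n/m}-\sqrt K)^2$.*

**Sketch of the proof of Theorem 9.** Among the nonzero contexts there are only $e^{o(d^2)}$ subsets of size $O(d)$. The spectrum of a fixed subset deviates macroscopically with probability $e^{-\Omega(d^2)}$, as in Guionnet and Zeitouni (2000). Hence no subset is substantially better than a random one. Appendix G combines this with a Bayes bound.

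**Corollary 10 (exact minimax loss).** *Suppose that $n/(mK)\to\alpha\in(1,\infty)$, $\zeta\to\infty$, $\log m=o(d)$ and $\log^3(d\zeta)=o(m)$. For arbitrary variances,*
$$\sup_P\ \inf_{\text{algorithms}}\ \sup_{\|\beta_i\|_\Sigma\le Z}L_n=(1+o(1))\,\frac{d\sum_i\sigma_i^2}{n-mK},$$
*where $P$ ranges over the distributions satisfying Assumption 1. The same value is the sharp threshold for $\widetilde L_n$ in probability. Both upper bounds are attained online without knowing the variances.*

*Proof.* The hypotheses force $m,d\to\infty$, so Theorem 9 gives the lower bounds. In Theorem 5 take $\delta=e^{-\sqrt m}$. Then $n_0=(1+o(1))mK$, $N/m\to\infty$ and $\delta Z^2=o(L_n^\circ)$. In Theorem 7 take $\delta=1/m$, which gives $\varepsilon\to0$. ∎

In this regime, Proposition 1 shows that blind algorithms are worse by a factor of order at least $\zeta$.

## 5. Conclusions

With many models, the worst-case price of covering all directions is $K$ contexts per model. The remaining $n-mK$ contexts are as useful as in the context-free problem. This determines the minimax loss to first order for both criteria, and it shows that looking at the current context is necessary.

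The constant is sharp for the worst distribution of a given leverage, and particular distributions may be easier. The exact loss remains open when $m$ is bounded or exponential in $d$. We also do not know whether Theorem 6 has a two-sided version with the same constant, or whether $\ell^3$ can be replaced by $\ell$.

## A. Context-Blind Allocation (Proof of Proposition 1)

Let $X=\sqrt K e_a$ with probability $1/K$ for each $a\in[d]$, and $X=0$ otherwise. Draw all coordinates of all $\beta_i$ independently and uniformly from $\{\pm Z/\sqrt d\}$. Some instance $i$ is selected at most $n/m$ times in expectation.

Let $U$ be the number of coordinates that $i$ has not seen, and let $H_k=\sum_{r\le k}1/r$. While $U\ge1$, a blind selection of $i$ lowers $H_U$ by $1/U$ with probability $U/K$. Hence, at the end,
$$\mathbb E\log\frac{d+1}{U+1}\le\mathbb E[H_d-H_U]\le\frac n{mK}.$$
Jensen's inequality gives $\mathbb EU\ge de^{-n/(mK)}-1$. Given the data, each unseen coordinate is still uniform, so it contributes at least $Z^2/d$ to the risk. ∎

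## B. Sharing the Stream (Proofs of Lemma 2 and Propositions 3 and 4)

### B.1 Concentration Inequalities

We use three standard facts.

**Poisson tails.** If $\mathbb Ee^{wV}\le D\exp(\mu(e^w-1))$ for all $w>0$, then
$$\mathbb P\big(V>\mu+\sqrt{2\mu\ell}+\ell\big)\le De^{-\ell},\qquad \mathbb P(V\ge v)\le D(e\mu/v)^v\quad(v>\mu). \tag{4}$$
For $0<\eta\le1/2$, the first threshold is at most $(1+\eta)\mu+\ell/\eta$.

**Matrix Chernoff bound** (Tropp, 2012). If the $d\times d$ matrices $0\preceq H_i\preceq I$ are independent and $\sum_i\mathbb EH_i\preceq\mu I$, then
$$\mathbb Ee^{w\|\sum_iH_i\|}\le d\exp(\mu(e^w-1))\qquad(w>0). \tag{5}$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered coordinates with variance $\sigma^2$ and sub-Gaussian norm at most $\kappa\sigma$. For fixed $A\succeq0$, with probability at least $1-2e^{-\ell}$,
$$|\xi^\top A\xi-\sigma^2\operatorname{Tr}A|\le C_\kappa\sigma^2\Big(\sqrt{\ell\|A\|\operatorname{Tr}A}+\ell\|A\|\Big). \tag{6}$$

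### B.2 Independence under the Router (Proof of Lemma 2)

The context read at a ring has law $P$ and is independent of the past. The accepted pairs $(i,x)$ therefore form a marked point process with intensity
$$\rho\cdot\frac{a_i+x^\top M_ix}{\rho}\,P(dx)\,d\tau=(a_i+x^\top M_ix)\,P(dx)\,d\tau .$$
This depends only on the initial data and past acceptances. The superposition of $m$ independent processes run alone has the same intensity, as the same function of these variables. A bounded predictable intensity and the initial law determine the law of a marked point process (Jacod, 1975). This proves the first claim.

Let $Q(\tau)$ count the rings up to time $\tau$. The process $\exp\big(wQ(\tau)-(e^w-1)\int_0^\tau\rho\big)$ is a nonnegative supermartingale. Hence
$$\mathbb E\big[e^{wQ}\mathbf 1\{\textstyle\int\rho\le u\}\big]\le\exp(u(e^w-1)),$$
and the Chernoff argument behind (4) gives the second claim. ∎

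### B.3 Cost of the Bases (Proof of Proposition 3)

Run alone, an instance that holds $r$ contexts draws the next one from $x^\top\Pi_ix\,P(dx)/(d-r)$. By Gram–Schmidt, the product of these $d$ densities is $\det(x_1,\dots,x_d)^2/d!$. Lemma 2 gives independence across instances.

An acceptance subtracts $\Pi_ixx^\top\Pi_i/(x^\top\Pi_ix)$ from $\Pi_i$. The drift of $\Pi_i$ is therefore $-\Pi_i\,\mathbb E[XX^\top]\,\Pi_i=-\Pi_i$, and
$$\mathbb E\Pi_i(\tau)=e^{-\tau}I .$$
The function $V(\tau)=\|\sum_i\Pi_i(\tau)\|$ is nonincreasing, and $\rho=KV$. Bound (5) applies to $V(\tau)$ with $\mu=me^{-\tau}$. Each of the following statements fails with probability at most $de^{-\ell}$:

- $V(\log(m/j))\le j+\sqrt{2j\ell}+\ell$, for each $j\in[m]$. This is the first bound in (4).
- $V(\log m+s)\le\ell/(s-1)$, for each integer $2\le s<\lceil\ell\rceil$. This is the second bound in (4), with $v=\ell/(s-1)\ge1$.
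- $V(\log m+\lceil\ell\rceil)=0$. This is Markov's inequality for the integer $\sum_i\operatorname{Tr}\Pi_i$.

Assume that they all hold. For $\tau\le\log m$, taking $j=\lceil\mu\rceil$ gives $V(\tau)\le\mu+2\sqrt{\mu\ell}+\ell+1$. Since $\log m\le\log\ell+\sqrt{m/\ell}$,
$$\int_0^{\log m}V\le m+4\sqrt{m\ell}+(\ell+1)\log m\le m+6\sqrt{m\ell}+2\ell\log\ell .$$
The next two units of time contribute at most $6\ell$. The rest contributes at most $\ell(1+\log\ell)$. Thus $\int\rho\le u_0$. By Lemma 2, the total failure probability is at most
$$(m+\ell+1)de^{-\ell}\le2mde^{-\ell/2}\le\delta .\qquad∎$$

### B.4 Inverse Moments (Proof of Proposition 4)

Write $(k)_r=k(k-1)\cdots(k-r+1)$. For i.i.d. isotropic vectors in $\mathbb R^r$, the Gram–Schmidt calculation above gives $\mathbb E\det(x_1,\dots,x_r)^2=r!$. By Cauchy–Binet, the Gram matrix of $k$ such vectors has expected determinant $(k)_r$.

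Let $k=d+j$ and permute our $k$ contexts at random. By Cauchy–Binet again, their density with respect to $P^{\otimes k}$ is $\det S/(k)_d$. Choose coordinates in which $H=\operatorname{diag}(h_a)$, and expand in principal minors:
$$\mathbb E\frac{\det(S+H)}{\det S}\le\frac{\mathbb E_{P^{\otimes k}}\det(S+H)}{(k)_d}=\sum_{A\subseteq[d]}\frac{(k)_{d-|A|}}{(k)_d}\prod_{a\in A}h_a\le\prod_{a}\Big(1+\frac{h_a}{j+1}\Big).$$
The first step is an inequality because singular designs receive no mass on the left. Taking $H=vv^\top$ gives $\mathbb E\,v^\top S^{-1}v\le\|v\|^2/(j+1)$. ∎

## C. Loss in Expectation (Proof of Theorem 5)

Consider the experiment in which Step 2 runs to completion on an infinite stream. The algorithm agrees with it except on an event of probability at most $\delta$, where the algorithm's loss is at most $Z^2$. It suffices to bound the loss of this experiment.

Later selections are blind. We may therefore give each instance, after its volume sample, its own list of $N$ i.i.d. contexts. Step 2 ignores the responses, so the noise vectors $\xi_i\in\mathbb R^{d+N}$ are independent of all these contexts. Condition on the contexts. The independence argument that follows is a short form of the one in Riquelme et al. (2017).

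Let $V_{i,j}$ be the space of vectors that are supported on the first $d+j$ coordinates and orthogonal to the columns of the design of instance $i$. These spaces are nested. Since the first $d$ rows form a basis, $\dim V_{i,j}=j$. Choose orthonormal vectors $e_{i,1},e_{i,2},\dots$ whose first $j$ span $V_{i,j}$, and put $g_{i,s}=e_{i,s}^\top\xi_i$.

The residual sum of squares after $j$ blind selections is $\sum_{s\le j}g_{i,s}^2$. The $g_{i,s}$ are independent $\mathcal N(0,\sigma_i^2)$ variables, whatever the contexts are. Hence $(J_i)$ is independent of the contexts, and its law depends only on the rule and the variances.

The event $\{J_i=j\}$ is determined by $g_{i,1},\dots,g_{i,j}$, the noise of the other instances, and the rule's own randomness. The OLS error after $j$ selections depends only on the component of $\xi_i$ orthogonal to $V_{i,j}$. It is therefore conditionally independent of this event. Writing $S_{i,j}$ for the corresponding Gram matrix, Proposition 4 gives
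$$\mathbb E\|\hat\beta_i-\beta_i\|^2=\sum_j\mathbb P(J_i=j)\,\sigma_i^2\,\mathbb E\operatorname{Tr}S_{i,j}^{-1}\le d\,\mathbb E\frac{\sigma_i^2}{J_i+1}.$$
This proves (2).

Steps 3 and 4 form a two-stage rule in the spirit of Stein (1945). They ensure $J_i+1\ge(N-m\nu)\hat\sigma_i^2/\sum_j\hat\sigma_j^2$, and the variables $\nu\hat\sigma_i^2/\sigma_i^2$ are independent $\chi^2_\nu$. Therefore
$$\mathbb E\frac{\sigma_i^2}{J_i+1}\le\frac1{N-m\nu}\Big(\sigma_i^2+\frac\nu{\nu-2}\sum_{j\ne i}\sigma_j^2\Big)\le\frac\nu{\nu-2}\cdot\frac{m\bar\sigma^2}{N-m\nu}.$$
Let $y=\sqrt{N/m}\ge4$. Then $\nu/(\nu-2)\le(y-1)/(y-3)$ and $N-m\nu\ge N(y-1)/y$. This gives (3). ∎

## D. Smallest Eigenvalues (Proof of Theorem 6)

We prove a version that allows the instances to start with some data.

**Lemma 11.** *Let $0<\eta\le1/2$. Suppose that at most $m$ instances start with Gram matrices $S_i^0\succeq0$, independent of each other and of the incoming stream. Let the numbers $\lambda_i>0$, $c_i\ge\eta\lambda_i$ and $b_i$ satisfy $\mathbb E(S_i^0+c_iI)^{-1}\preceq b_iI$, and put $T_i=\lambda_i+c_i$. There are request processes such that, with probability at least $1-\delta$, the router reads at most*
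$$(1+\eta)^5\sum_iT_i(1+Kb_i)+11K\ell^3/\eta^4$$
*contexts and ends with $S_i\succeq\lambda_iI$ for every $i$.*

### D.1 One Instance

Drop the index $i$ and set $\theta=\eta^3T$. Then $\theta/c\le\eta^3(1+1/\eta)\le1$. In a local time $s\in[0,T]$, let $S(s)$ be the current Gram matrix, including $S^0$, and let
$$B(s)=\big(S(s)+(c-s)I\big)^{-1}.$$
The instance accepts contexts with intensity $r(x)P(dx)\,ds$, where
$$r(x)=(1+\eta)\big(1+x^\top Bx+\theta x^\top B^2x\big). \tag{7}$$
It *fails*, and stops, if $\theta\|B\|$ reaches $\ell+1$. Let $\varsigma$ be the time of failure, or $T$ if there is none.

Initially $\theta\|B\|\le1$, and $B$ increases only continuously. Thus $B$ is positive definite with $\theta\|B\|\le\ell+1$ up to time $\varsigma$. All rates are bounded, which justifies the use of Dynkin's formula below. If the instance does not fail, then $S(T)\succ(T-c)I=\lambda I$.

Between acceptances, $dB/ds=B^2$. By the Sherman–Morrison formula, accepting $x$ replaces $B$ by $B-yy^\top$, where $y=Bx/\sqrt{1+x^\top Bx}$.

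**The resolvent.** Since $r(x)yy^\top\succeq(1+\eta)Bxx^\top B$, the drift of $B$ satisfies
$$B^2-\int r(x)\,yy^\top P(dx)\preceq-\eta B^2 .$$
Dynkin's formula gives, for every $s$,
$$\mathbb EB(s\wedge\varsigma)\preceq bI,\qquad\mathbb E\int_0^\varsigma B(s)^2\,ds\preceq\frac b\eta I. \tag{8}$$

**The exponential potential.** Let $\Phi=\operatorname{Tr}e^{\theta B}$. Between acceptances it grows at rate $\theta\operatorname{Tr}(B^2e^{\theta B})$. The Golden–Thompson inequality and $1-e^{-w}\ge w/(1+w)$ give
$$\operatorname{Tr}e^{\theta(B-yy^\top)}\le\operatorname{Tr}\big(e^{\theta B}e^{-\theta yy^\top}\big)\le\Phi-\frac{\theta\,y^\top e^{\theta B}y}{1+\theta\|y\|^2}=\Phi-\frac{\theta\,x^\top Be^{\theta B}Bx}{1+x^\top Bx+\theta x^\top B^2x}.$$
The rate (7) cancels the last denominator. Integrating over $P$, the drift of $\Phi$ is at most $-\eta\theta\operatorname{Tr}(B^2e^{\theta B})\le0$. We have $\Phi(0)\le de$, while $\Phi\ge e^{\ell+1}$ at a failure. Hence
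$$\mathbb P(\text{failure})\le de^{-\ell}. \tag{9}$$

### D.2 All Instances

Draw independent delays $U_i$, uniform on $[0,\eta]$. At virtual time $\tau\in[0,1+\eta]$, instance $i$ has local time $s=T_i(\tau-U_i)$. It is *active* if $0\le s\le\varsigma_i$. Put
$$H_i(\tau)=T_i\,(B_i+\theta_iB_i^2)\,\mathbf 1\{i\text{ is active}\}.$$
Its requests are $a_i=(1+\eta)T_i\mathbf 1\{i\text{ is active}\}$ and $M_i=(1+\eta)H_i$. In local time this is the process of Section D.1, and it is independent of $U_i$.

By Lemma 2, the matrices $H_i(\tau)$ are independent. They satisfy
$$\|H_i(\tau)\|\le(\ell+1)(\ell+2)/\eta^3\le R:=3\ell^2/\eta^3 .$$
For fixed $\tau$, the local time of instance $i$ has density at most $1/(\eta T_i)$. Both parts of (8) now give
$$\mathbb EH_i(\tau)\preceq T_i\Big(b_i+\frac{\theta_i}{\eta T_i}\cdot\frac{b_i}\eta\Big)I=(1+\eta)T_ib_iI .$$

Define
$$\mu=\frac{1+\eta}R\sum_iT_ib_i,\qquad V=\frac1{1+\eta}\int_0^{1+\eta}\frac{\|\sum_iH_i(\tau)\|}R\,d\tau .$$
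Jensen's inequality for the time average, followed by (5), gives $\mathbb Ee^{wV}\le d\exp(\mu(e^w-1))$. By (4), $V\le(1+\eta)\mu+\ell/\eta$ with probability at least $1-de^{-\ell}$. Each instance is active for at most one unit of virtual time. On this event, therefore,
$$\int\rho\le(1+\eta)\sum_iT_i+(1+\eta)^2KRV\le u:=(1+\eta)^4\sum_iT_i(1+Kb_i)+\frac{7K\ell^3}{\eta^4}.$$
By Lemma 2, outside a further event of probability $e^{-\ell}$, we have $Q\le(1+\eta)u+\ell/\eta$. This is at most the bound in Lemma 11. Together with (9), the total failure probability is at most $(md+d+1)e^{-\ell}\le\delta$. This proves Lemma 11.

For Theorem 6, take $S_i^0=0$, $c_i=\sqrt{\lambda_iK}+\eta\lambda_i$ and $b_i=1/c_i$. Then
$$T_i(1+Kb_i)=\lambda_i+c_i+K+\frac{\lambda_iK}{c_i}\le(1+\eta)\big(\sqrt{\lambda_i}+\sqrt K\big)^2 .\qquad∎$$

## E. High-Probability Bound (Proof of Theorem 7)

By taking $C$ large, we may assume that $n>mK$ and that $\varepsilon$ is smaller than any required constant depending on $\kappa$. By definition,
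$$\ell\le\varepsilon^6d,\qquad K\ell^3\le\varepsilon^2n .$$
Put $\nu=\lceil\varepsilon n/m\rceil$. Then $\nu\ge\varepsilon d\ge\ell/\varepsilon^5$ and $m\nu\le2\varepsilon n$. Let $N=n-mK-C_0\varepsilon n$, for a large absolute constant $C_0$.

**Algorithm.** There are five stages, followed by OLS on all accepted contexts.

1. Run Steps 1 and 2 of Algorithm 1.
2. Select each instance $\nu$ times, blindly. Let $\hat\sigma_i^2$ be its residual sum of squares divided by $\nu$.
3. Apply Lemma 11 to the current Gram matrices, with $\eta=1/2$, $\lambda_i=c_i=\varepsilon\nu$ and $b_i=1/\nu$.
4. Raise the number of blind selections of instance $i$ to $J_i=\nu\big(1+\lfloor N\hat\sigma_i^2/(\nu\sum_j\hat\sigma_j^2)\rfloor\big)$, reading $0/0$ as $0$.
5. For the instances with $J_i>\nu/\varepsilon^2$, collect a fresh design by Theorem 6, with $\eta=1/2$ and $\lambda_i=\varepsilon J_i$.

The hypotheses of Lemma 11 in Stage 3 hold by Propositions 3 and 4. As before, we analyze the experiment on an infinite stream. Stages 1, 3 and 5 all meet their guarantees with probability at least $1-3\delta$. If the budget runs out, the algorithm returns zeros.

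**Budget.** Assume that these guarantees hold. Stage 1 uses $mK+O(\varepsilon n)$ contexts, because $K\sqrt{m\ell}=\sqrt{mK\cdot K\ell}\le\varepsilon n$. Stage 3 uses $O(\varepsilon m(\nu+K)+K\ell^3)=O(\varepsilon n)$. Stages 2 and 4 use $\sum_iJ_i\le N+m\nu\le n$.

At most $\varepsilon^2n/\nu\le\varepsilon m$ instances enter Stage 5. That stage therefore uses $O(\varepsilon\sum_iJ_i+\varepsilon mK+K\ell^3)=O(\varepsilon n)$ contexts. For large $C_0$ the total is at most $n$. Stages 3 and 5 together ensure
$$S_i\succeq\varepsilon^3J_iI\qquad\text{for all }i. \tag{10}$$

**A union bound over the allocations.** The design of instance $i$ depends on the responses only through $J_i$. To use this, draw in advance its list of blind contexts. For each possible value $j$ of $J_i$ that triggers Stage 5, also draw an independent run of that stage alone. Attach independent noise to every context. By Lemma 2, using the data indexed by $j=J_i$ reproduces the law of the accepted data.

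For each fixed pair $(i,j)$, the resulting design is independent of its noise. Since $j$ is a multiple of $\nu$, there are at most $m^2/\varepsilon\le m^2d$ pairs. We require the following events.

(a) For each pair, the Gram matrix $S'$ of the volume sample and the first $j$ blind contexts satisfies
$$\log\det(I+zS'^{-1})\le dz/j+\ell,\qquad z=\varepsilon^4j .$$
By Proposition 4 and Markov's inequality, this fails with probability at most $e^{-\ell}$.

(b) For each pair, (6) holds for the squared OLS error. This is a quadratic form in the noise, with trace $\operatorname{Tr}S^{-1}$ and norm $\|S^{-1}\|$, where $S$ is the full Gram matrix of the pair.

(c) For each $i$, (6) holds for the residual projector of Stage 2, which has rank $\nu$.

The total failure probability is at most $5m^2de^{-\ell}\le\delta$.

**The loss.** Take $j=J_i$. Since $S_i\succeq S'$, inequality (a) also holds for $S_i$. By (10), all eigenvalues of $zS_i^{-1}$ lie in $[0,\varepsilon]$. On this interval $\log(1+w)\ge w/(1+\varepsilon)$. Hence
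$$\operatorname{Tr}S_i^{-1}\le(1+\varepsilon)\frac{d+\ell/\varepsilon^4}{J_i}\le(1+\varepsilon)^2\frac d{J_i},\qquad \ell\|S_i^{-1}\|\le\varepsilon^3\frac d{J_i}.$$
For a constant $C'=C'(\kappa)$, events (b) and (c) now give
$$\|\hat\beta_i-\beta_i\|^2\le(1+C'\varepsilon)\frac{d\sigma_i^2}{J_i},\qquad J_i\ge\frac{N\hat\sigma_i^2}{\sum_j\hat\sigma_j^2}\ge\frac{N\sigma_i^2}{(1+C'\varepsilon)m\bar\sigma^2}.$$
Thus
$$\widetilde L_n\le(1+C'\varepsilon)^2\,\frac{m\bar\sigma^2d}{N}\le\frac{m\bar\sigma^2d}{N-2C'\varepsilon n}.\qquad∎$$

## F. Misspecified Models (Proof of Corollary 8)

Apply Lemma 11 with $S_i^0=0$, $\eta=1/2$, $\lambda_i=K$, $c_i=3K/2$ and $b_i=1/c_i$. On an event $\mathcal E$ of probability at least $1-\delta$, it uses at most $32mK+176K\ell^3$ contexts and gives $S_i\succeq KI$ for all $i$. Outside $\mathcal E$, return zeros.

Fix $i$. Let $\tilde\beta$ be its OLS estimate, and let $\mathbf r$ be the vector of residuals $Y-X^\top\beta_i$ at its accepted contexts. On $\mathcal E$ we have $\|\tilde\beta-\beta_i\|^2\le\|\mathbf r\|^2/K$. By (7) and (8), the mean measure of the accepted contexts is at most
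$$(1+\eta)\big(T+KbT+K\theta b/\eta\big)P=\tfrac{55}8KP .$$
Routing ignores the responses. Hence $\mathbb E\|\mathbf r\|^2\le7K\sigma_i^2$, and $\mathbb E[\|\tilde\beta-\beta_i\|^2\mathbf 1_{\mathcal E}]\le7\sigma_i^2$.

Now take $j_i$ fresh blind samples and return
$$\hat\beta_i=\tilde\beta+\frac1{j_i}\sum_tX_t(Y_t-X_t^\top\tilde\beta).$$
Given $\tilde\beta$, this estimate is unbiased for $\beta_i$. Its total variance is at most $K(\sigma_i^2+\|\tilde\beta-\beta_i\|^2)/j_i$. Taking expectations completes the proof. ∎

## G. Lower Bounds (Proof of Theorem 9)

Multiply the contexts by $\sqrt{d/K}$ and the parameters by $\sqrt{K/d}$, and normalize $\bar\sigma^2=1$. We measure errors in the Euclidean norm. The parameter constraint becomes $\|\beta_i\|^2\le\zeta$, and the benchmark (1) becomes $1/(\alpha-1)+o(1)$. The nonzero contexts are $\sqrt d\,G_t/\|G_t\|$, with independent $G_t\sim\mathcal N(0,I)$.

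Fix $\varepsilon\in(0,1/10)$. With probability $1-o(1)$ there are at most $(\alpha+\varepsilon)md$ nonzero contexts. Since $\log m=o(d)$, they all satisfy $\|G_t\|^2\ge(1-\varepsilon)d$ with probability $1-o(1)$. For a set $A$ of nonzero contexts, let $S_A$ be its Gram matrix and let $W_A=\sum_{t\in A}G_tG_t^\top$. Then $S_A\preceq W_A/(1-\varepsilon)$.

### G.1 A Bound for Every Subset

Let $\gamma=\varepsilon^2d$ and $h(k)=(k/d-1)_++2\varepsilon$. We claim that with probability $1-o(1)$,
$$\operatorname{Tr}(S_A+\gamma I)^{-1}\ge\frac{(1-\varepsilon)^2}{h(|A|)}\qquad\text{for all }A. \tag{11}$$

Let $f_k=\mathbb E\operatorname{Tr}(W_A+\gamma I)^{-1}$ for $|A|=k$. Put $q=G^\top(W_A+\gamma I)^{-1}G$ for an independent $G$, so that $\mathbb Eq=f_k$. The Sherman–Morrison formula and Jensen's inequality give
$$d=\gamma f_{k+1}+(k+1)\,\mathbb E\frac q{1+q}\le\gamma f_k+(k+1)\frac{f_k}{1+f_k}.$$
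Rearranging, $1/f_k\le(k+1)/d-1+\varepsilon^2(1+f_k)$. For large $d$ this implies $1/f_k\le h(k)$ when $f_k\le1/\varepsilon$. The same bound is trivial when $f_k>1/\varepsilon$.

Regard $\operatorname{Tr}(W_A+\gamma I)^{-1}$ as a function of the Gaussian matrix, whose singular values are $s_a$. Its squared gradient norm is
$$4\sum_a\frac{s_a^2}{(s_a^2+\gamma)^4}\le\frac d{\gamma^3}=\frac1{\varepsilon^6d^2}.$$
For $k\le d/\varepsilon$ we have $1/h(k)\ge\varepsilon$. By Gaussian concentration, the trace falls below $(1-\varepsilon)/h(k)$ with probability at most $e^{-\varepsilon^{10}d^2/2}$. There are $e^{O(d\log(2m))}=e^{o(d^2)}$ such subsets, so a union bound proves (11) for them.

For $k>d/\varepsilon$, use $\operatorname{Tr}S_A=kd$. It gives $\operatorname{Tr}(S_A+\gamma I)^{-1}\ge d/(k+\gamma)\ge(1-\varepsilon)/h(k)$. This proves the claim.

Let $\mathcal G$ be the event that (11) holds and that there are at most $(\alpha+\varepsilon)md$ nonzero contexts.

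### G.2 The Two Losses (Parts 1 and 2)

Draw the $\beta_i$ independently from $\mathcal N(0,vI)$, where $v=1/(\varepsilon^3d)$. The selection probabilities depend on the parameters only through the observed data. Thus, for any algorithm, the posterior of $\beta_i$ is Gaussian with covariance $(S_i/\sigma_i^2+I/v)^{-1}$. Here $S_i$ includes every context assigned to $i$. Let $R_i$ be the trace of this covariance, and let $k_i$ count the nonzero contexts assigned to $i$.

Define the convex decreasing functions
$$\varphi_i(r)=(1-\varepsilon)^2\sigma_i^2/r-\varepsilon^3r ,$$
and work on $\mathcal G$.

Suppose first that $\sigma_i^2\le1/\varepsilon$. Then $\sigma_i^2/v\le\gamma$, so (11) gives $R_i\ge(1-\varepsilon)^2\sigma_i^2/h(k_i)$. The kernel of $S_i$ also gives $R_i\ge\varepsilon^{-3}(1-k_i/d)_+$. Since $h(k)=k/d-1+(1-k/d)_++2\varepsilon$, we obtain
$$k_i/d\ge1-2\varepsilon+\varphi_i(R_i).$$

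Fewer than $\varepsilon m$ instances have $\sigma_i^2>1/\varepsilon$. For these, $\operatorname{Tr}S_i=k_id$ gives $R_i\ge\sigma_i^2/(k_i/d+\varepsilon^3\sigma_i^2)$, and hence
$$k_i/d\ge\varphi_i(R_i)-\varepsilon^3\sigma_i^2 .$$

Averaging over all instances and using $\sum_ik_i\le(\alpha+\varepsilon)md$ yields
$$\frac1m\sum_i\varphi_i(R_i)\le\alpha-1+5\varepsilon .$$
Let $r_\varepsilon>0$ solve $(1-\varepsilon)^2/r-\varepsilon^3r=\alpha-1+5\varepsilon$. Note that $r_\varepsilon\to1/(\alpha-1)$ as $\varepsilon\to0$. Monotonicity and Jensen's inequality give
$$\max_iR_i\ge r_\varepsilon\ \text{ on }\mathcal G,\qquad\max_i\mathbb E[R_i\mid\mathcal G]\ge r_\varepsilon . \tag{12}$$

With prior probability at least $1-me^{-d/8}=1-o(1)$, all $\beta_i$ lie in the ball of squared radius $2/\varepsilon^3$. This ball is eventually inside the parameter set. Projecting the estimates onto it does not increase the loss at parameters in the ball. After projection, Cauchy–Schwarz shows that the other parameter values contribute $o(1)$ to the Bayes risk of each instance. The second bound in (12) therefore gives $\sup L_n\ge r_\varepsilon-o(1)$. Letting $\varepsilon\to0$ proves Part 1.

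For Part 2, condition on the data and choose $i$ to maximize $R_i$. The vector $\beta_i-\hat\beta_i$ is Gaussian with covariance at most $vI$. Its norm has second moment at least $R_i$. By the Gaussian Poincaré inequality, the norm has variance at most $v=o(1)$. Chebyshev's inequality and (12) give $\widetilde L_n\ge r_\varepsilon-\varepsilon$ with probability $1-o(1)$ under the prior. The prior puts mass $1-o(1)$ on the parameter set, and Part 2 follows.

### G.3 The Spectral Edge (Part 3)

In any partition, some part has at most $k=\lfloor(\alpha+\varepsilon)d\rfloor$ nonzero contexts. Add independent Gaussian vectors, if necessary, so that there are $\lfloor(\alpha+\varepsilon)md\rfloor$ in total. The nonzero contexts of that part then lie in a subset of size $k$.

For a $k\times d$ Gaussian matrix with singular values $s_a$, let
$$\psi=\frac1d\sum_{a=1}^d\Big(\sqrt{\alpha+\varepsilon}-1+\varepsilon-\frac{s_a}{\sqrt d}\Big)_+ .$$
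By the Marchenko–Pastur theorem, the empirical law of $s_a/\sqrt d$ converges to a law whose support begins at $\sqrt{\alpha+\varepsilon}-1$. Thus $\mathbb E\psi$ has a positive limit. The function $\psi$ is $1/d$-Lipschitz in the Frobenius norm, so $\mathbb P(\psi=0)\le e^{-\Omega(d^2)}$.

A union bound shows that, with probability $1-o(1)$, $\psi>0$ for every subset of size $k$. The chosen part therefore has smallest eigenvalue at most $d(\sqrt{\alpha+\varepsilon}-1+\varepsilon)^2/(1-\varepsilon)$. Undoing the scaling and letting $\varepsilon\to0$ proves Part 3. ∎
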